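# Comonotone Optimal Risk Allocations by Least Squares: A Short Proof of a Theorem of Filipović and Svindland

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the following theorem of Filipović and Svindland. On $L^p$ over an atomless probability space, $p\in[1,\infty]$, the convolution of finitely many lower semi-continuous, law-invariant, convex, cash-invariant functions has the same four properties, and it is attained at a comonotone allocation. The main step takes place on a finite partition: among the allocations which raise no agent's risk, one of least second moment is comonotone. The proof needs no concave order, no duality and no improvement algorithm.

**Key words:** comonotone allocations, exact convolutions, law-invariant risk measures, least squares.

## 1 Introduction

Suppose $n$ agents share an aggregate position $X\in L^p$ on an atomless probability space, and agent $i$ measures risk by a function $\rho_i$. An optimal allocation attains

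$$
\inf_{Y_1+\dots+Y_n=X}\ \rho_1(Y_1)+\dots+\rho_n(Y_n). \tag{1.1}
$$

Filipović and Svindland [4] proved that if the $\rho_i$ are lower semi-continuous, law-invariant, convex and cash-invariant, then some optimal allocation consists of increasing functions of $X$. Moreover, the value (1.1), as a function of $X$, inherits these four properties. The monotone case on $L^\infty$ is due to Jouini, Schachermayer and Touzi [6]. In this paper we prove the full theorem of [4] by one elementary argument, which is the same for all $n$ and all $p\in[1,\infty]$.

The established route, still used in recent work such as [1], rests on two theorems. The first says that every allocation is dominated in concave order by a comonotone one. Landsberger and Meilijson [7] proved it in the discrete case by an algorithm, and it is extended by algorithms and limit arguments in [4], in Ludkovski and Rüschendorf [8], and in Denuit et al. [3]. Carlier, Dana and Galichon [2] give a variational proof for bounded risks. The second theorem says that the $\rho_i$ respect the concave order. The proof in [4] also uses an extension theorem from $L^p$ to $L^1$ and the law-invariance of conjugate functions.

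We use none of these results. Our only input from law-invariance is that averaging a position over one event does not raise its risk. Fix a finite partition, and choose an allocation of least second moment among those which raise no agent's risk. If two shares moved in opposite directions between two cells, both agents could move towards their averages over these cells at no cost to the others. This would lower the second moment, so the chosen allocation is comonotone. There is no iteration, and hence no termination or convergence to check. A single compactness lemma then yields attainment and lower semi-continuity, and the latter carries the result from finite partitions to $L^p$.

The ingredients have precedents. The closest is [2], from which we take the idea of minimising a strictly convex criterion over the improvements of a given allocation. There the problem is infinite-dimensional, the constraints are in concave order, and comonotonicity is obtained from a dual problem. That method also reaches vector-valued risks, which we do not treat. Mean-preserving transfers between states are the basic move of [7], [8] and [3], and we claim neither these transfers nor the fact that they lower variances as new. The averaging inequality is known from Jouini, Schachermayer and Touzi [5, lemma 4.2] and Svindland [9], and our proof is a variant of the averaging of equidistributed copies in [5]. The Arzelà–Ascoli argument is that of [4]. Our contribution is to run the minimisation on a finite partition and directly on the level sets of the $\rho_i$. One transfer then replaces both the algorithm and the dual problem, and the concave order drops out.

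Section 2 states the theorem. Section 3 contains two lemmas and section 4 the least-squares step. The proof is completed in section 5. In section 6 we recover the concave order improvement theorem as a special case. The averaging inequality is proved in section A.

## 2 Statement of Main Result

We fix $n\ge2$, $p\in[1,\infty]$ and an atomless probability space $(\Omega,\mathcal F,\mathbb P)$, so that some random variable on it has a continuous distribution. Random variables which agree almost surely are identified. "Increasing" is meant in the weak sense. Lower semi-continuity (l.s.c.) refers to the norm of $L^p$, also when $p=\infty$.

**Definition 2.1.** A function $\rho:L^p\to(-\infty,\infty]$ is *law-invariant* if $\rho(X)$ depends only on the distribution of $X$. It is *cash-invariant* if $\rho(0)<\infty$ and $\rho(X+c)=\rho(X)-c$ for all $X\in L^p$ and $c\in\mathbb R$.

**Definition 2.2.** An *allocation* of $X\in L^p$ is a tuple $(Y_1,\dots,Y_n)\in(L^p)^n$ with sum $X$. It is *comonotone* if $Y_i=f_i(X)$ for increasing functions $f_i:\mathbb R\to\mathbb R$ with $\sum_i f_i=\mathrm{Id}_{\mathbb R}$. The *convolution* $\square_{i=1}^n\rho_i(X)$ is the infimum (1.1) over all allocations of $X$.

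**Theorem 2.3** ([4, theorem 2.5])**.** *Let $\rho_1,\dots,\rho_n:L^p\to(-\infty,\infty]$ be l.s.c., law-invariant, convex and cash-invariant. Then $\square_{i=1}^n\rho_i$ takes values in $(-\infty,\infty]$ and has the same four properties. Every $X\in L^p$ has a comonotone allocation $(X_1,\dots,X_n)$ with*

$$
\square_{i=1}^n\rho_i(X)=\sum_{i=1}^n\rho_i(X_i).
$$

In sections 3–5 the $\rho_i$ are as in the theorem.

## 3 Preliminaries and Problem Reduction

For $Y\in L^p$ and an event $A$ of positive probability, let

$$
Y^A:=Y1_{A^c}+E[Y\mid A]\,1_A .
$$

**Lemma 3.1.** *If $\rho:L^p\to(-\infty,\infty]$ is l.s.c., law-invariant and convex, then $\rho(Y^A)\le\rho(Y)$.*

The proof is in section A. Averaging over the cells of a finite partition one after another, we obtain

$$
\rho_i(E[Y\mid\mathcal G])\le\rho_i(Y)\quad\text{for every finite }\sigma\text{-algebra }\mathcal G\subset\mathcal F. \tag{3.2}
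$$

Let $\mathbb A$ be the set of tuples $f=(f_1,\dots,f_n)$ of increasing functions on $\mathbb R$ with $\sum_i f_i=\mathrm{Id}_{\mathbb R}$ and $f_i(0)=0$ for all $i$. The increments of the $f_i$ over an interval are nonnegative and add up to its length. Hence each $f_i$ is 1-Lipschitz and $|f_i(x)|\le|x|$. For $X\in L^p$ we may therefore define

$$
R(f,X):=\sum_{i=1}^n\rho_i(f_i(X)),\qquad V(X):=\inf_{f\in\mathbb A}R(f,X).
$$

**Lemma 3.2.** *The infimum defining $V(X)$ is attained, so $V>-\infty$. Moreover, $V$ is l.s.c. and law-invariant.*

*Proof.* Let $X_k\to X$ in $L^p$ and $f^k\in\mathbb A$. By the Arzelà–Ascoli theorem, a subsequence of $(f^k)$ converges locally uniformly to some $f\in\mathbb A$. Along this subsequence,

$$
\|f_i^k(X_k)-f_i(X)\|_p\le\|X_k-X\|_p+\|f_i^k(X)-f_i(X)\|_p\to0 .
$$

For the last term we use dominated convergence if $p<\infty$, and the boundedness of $X$ if $p=\infty$. As the $\rho_i$ are l.s.c.,

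$$
R(f,X)\le\limsup_{k\to\infty}R(f^k,X_k).
$$

Taking $X_k=X$ and a minimising sequence $(f^k)$ shows that the infimum is attained. Taking $X_k\in\{V\le c\}$ and minimisers $f^k$ for $X_k$ shows that $\{V\le c\}$ is closed for each $c\in\mathbb R$. Finally, each $R(f,\cdot)$ is law-invariant, and so is $V$. $\square$

The task is thus to prove $V=\square_{i=1}^n\rho_i$.

## 4 Comonotone Least-Squares Improvement

**Proposition 4.1.** *If $Y_1,\dots,Y_n$ are simple random variables with sum $X$, then $V(X)\le\sum_i\rho_i(Y_i)$.*

*Proof.* Partition $\Omega$ into finitely many cells of positive probability on which all $Y_i$ are constant. Let $S$ be the finite-dimensional space of random variables which are constant on each cell, and write $W(A)$ for the value of $W\in S$ on the cell $A$. The set

$$
K:=\Big\{Z\in S^n \ \Big|\ \sum_i Z_i=X,\quad \rho_i(Z_i)\le\rho_i(Y_i)\text{ for all }i\Big\}
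$$

contains $(Y_1,\dots,Y_n)$ and is closed by l.s.c. Hence some $Z\in K$ minimises the squared Euclidean norm $\sum_iE[Z_i^2]$ over $K$.

**Step 1:** *There are no cells $A,B$ and agents $i,j$ with $Z_i(A)>Z_i(B)$ and $Z_j(A)<Z_j(B)$.*

Suppose there are, and put $D:=1_A/\mathbb P(A)-1_B/\mathbb P(B)$. Every $W\in S$ satisfies

$$
W=W^{A\cup B}+\frac{\mathbb P(A)\,\mathbb P(B)}{\mathbb P(A\cup B)}\big(W(A)-W(B)\big)D,
$$

and the two terms on the right are orthogonal in $L^2$. In particular,

$$
Z_i=Z_i^{A\cup B}+sD,\qquad Z_j=Z_j^{A\cup B}-tD\qquad\text{with } s,t>0. \tag{4.3}
$$

Let $\varepsilon:=\min\{s,t\}$, and replace $(Z_i,Z_j)$ by $(Z_i-\varepsilon D,\ Z_j+\varepsilon D)$. The sum is unchanged. Each of the two new shares lies on the segment between the old share and its average in (4.3). By lemma 3.1 and convexity, neither risk has increased, so the new allocation is in $K$. The coefficients $s,t$ in (4.3) have become $s-\varepsilon\in[0,s)$ and $t-\varepsilon\in[0,t)$. By orthogonality, both second moments have strictly decreased. This contradicts the choice of $Z$.

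**Step 2:** *Conclusion.*

For any two cells $A,B$, the differences $Z_i(A)-Z_i(B)$ add up to $X(A)-X(B)$. By step 1 they are all nonnegative or all nonpositive. So $X(A)\ge X(B)$ implies $Z_i(A)\ge Z_i(B)$ for every $i$. This means that $Z_i=g_i(X)$ for increasing functions $g_i$ on the finite range of $X$.

Extend each $g_i$ to $\mathbb R$, linearly between consecutive points of the range and with slope $1/n$ beyond its extreme points. The extensions are increasing and add up to $\mathrm{Id}_{\mathbb R}$. In particular $\sum_i g_i(0)=0$, so $f_i:=g_i-g_i(0)$ defines some $f\in\mathbb A$. By cash-invariance,

$$
V(X)\le R(f,X)=\sum_i\rho_i(Z_i)\le\sum_i\rho_i(Y_i). \qquad\square
$$

## 5 Proof of Theorem 2.3

Clearly $\square_{i=1}^n\rho_i\le V$. For the converse, let $(Y_1,\dots,Y_n)$ be any allocation of $X\in L^p$. For each $k\ge1$, choose simple random variables within $L^p$-distance $1/k$ of $Y_1,\dots,Y_n$, and let $\mathcal G_k$ be the finite $\sigma$-algebra they generate. Conditional expectation given $\mathcal G_k$ fixes these variables and is a contraction on $L^p$. Hence $\|E[Y_i\mid\mathcal G_k]-Y_i\|_p\le2/k$, and so $E[X\mid\mathcal G_k]\to X$ in $L^p$. Lemma 3.2, proposition 4.1 and (3.2), in this order, give

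$$
V(X)\le\liminf_{k\to\infty}V\big(E[X\mid\mathcal G_k]\big)
\le\liminf_{k\to\infty}\sum_i\rho_i\big(E[Y_i\mid\mathcal G_k]\big)
\le\sum_i\rho_i(Y_i).
$$

Thus $\square_{i=1}^n\rho_i=V$. By lemma 3.2, the convolution takes values in $(-\infty,\infty]$, is l.s.c. and law-invariant, and is attained at a comonotone allocation.

The convolution is convex because the $\rho_i$ are, and a convex combination of allocations is an allocation of the corresponding combination of their sums. Adding $c\in\mathbb R$ to the first share maps the allocations of $X$ bijectively onto those of $X+c$, and changes the total risk by $-c$. Together with $V(0)=\sum_i\rho_i(0)<\infty$, this gives cash-invariance. $\square$

## 6 An Example

The improvement theorem on which the proof in [4] is based is itself a special case of theorem 2.3.

**Example 6.1.** For $Y,Z\in L^1$, write $Z\succeq_cY$ if $E[\varphi(Z)]\le E[\varphi(Y)]$ for all convex $\varphi:\mathbb R\to\mathbb R$. Given an allocation $(Y_1,\dots,Y_n)$ of $X\in L^1$, put

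$$
C_i:=\{Z\in L^1\mid Z-E[Z]\succeq_cY_i-E[Y_i]\}.
$$

This set is convex, law-invariant and stable under adding constants. It contains $0$ by Jensen's inequality. It is closed, since Fatou's lemma, applied after subtracting an affine minorant of $\varphi$, shows that $Z\mapsto E[\varphi(Z)]$ is l.s.c. on $L^1$.

So theorem 2.3 applies to the functions $\rho_i$ which equal $-E[\,\cdot\,]$ on $C_i$ and $\infty$ elsewhere. As $Y_i\in C_i$, their convolution is finite at $X$. A comonotone optimal allocation $(X_1,\dots,X_n)$ therefore satisfies $X_i\in C_i$. The constants $c_i:=E[Y_i]-E[X_i]$ add up to zero. Hence $(X_i+c_i)_{i=1}^n$ is a comonotone allocation of $X$ with $X_i+c_i\succeq_cY_i$ for all $i$. $\parallel$

## A An Averaging Argument

*Proof of lemma 3.1.* A random variable with continuous distribution under $\mathbb P$ also has one under $\mathbb P(\cdot\mid A)$. Hence there is a random variable $U$ which is uniform on $(0,1)$ under $\mathbb P(\cdot\mid A)$. Let $q\in L^p(0,1)$ be the quantile function of $Y$ under $\mathbb P(\cdot\mid A)$. It is increasing, and $\int_0^1q=E[Y\mid A]$. We extend functions on $(0,1)$ with period one, ignoring null sets, and put

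$$
T_mq(u):=\frac1m\sum_{k=1}^m q(u+k/m).
$$

Each random variable $Y1_{A^c}+q(U+k/m)1_A$ has the law of $Y$. By law-invariance and convexity,

$$
\rho\big(Y1_{A^c}+T_mq(U)1_A\big)\le\rho(Y).
$$

Since $\rho$ is l.s.c., it remains to show that $T_mq\to\int_0^1q$ in $L^p(0,1)$.

Let $q_N:=\max\{-N,\min\{q,N\}\}$. For almost every $u$, the value $T_mq_N(u)$ is a Riemann sum of $q_N$ with one node in each interval $(\frac{k-1}m,\frac km)$. As $q_N$ is increasing on $(0,1)$, its oscillations on these intervals add up to at most $2N$. Thus $|T_mq_N-\int_0^1q_N|\le2N/m$ almost everywhere. Both $T_m$ and integration are contractions on $L^p(0,1)$, so

$$
\Big\|T_mq-\int_0^1q\,\Big\|_p\le 2\|q-q_N\|_p+\frac{2N}m .
$$

Let $m\to\infty$ and then $N\to\infty$. The first term on the right tends to zero by dominated convergence if $p<\infty$, and it vanishes for large $N$ if $p=\infty$. $\square$
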